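# On the dominating set polytope of circular-arc graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the dominating set polytope of circular-arc graphs, a class that contains the cycles and the interval graphs. We describe the polytope by inequalities indexed by the vertices of an explicit polytope with polynomially many constraints, and show that this family cannot be reduced in general. Over circular-arc graphs on $n$ nodes, we prove that the largest facet coefficient is $n^{\Theta(n)}$, as for arbitrary 0-1 polytopes, and that the largest extension complexity is $n^{2-o(1)}$. Even when the arc lengths are within a factor $1+\varepsilon$ of each other, the face lattice of every rational polytope occurs as an interval in the face lattice of such a polytope, and the membership problem is P-complete.

## 1. Introduction

Let $G$ be a graph with node set $V$, and let $N(u)$ consist of $u$ and its neighbors. A set $D\subseteq V$ is *dominating* if it meets every $N(u)$. The *dominating set polytope* $P_D(G)$ is the convex hull of the incidence vectors $x^D$ of these sets. They are the integer solutions of
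$$0\le x(u)\le 1\quad\text{for all }u\in V,\tag{1.1}$$
$$x(N(u))\ge 1\quad\text{for all }u\in V.\tag{1.2}$$

Few descriptions of $P_D(G)$ are known. Farber [12] showed that (1.1) and (1.2) suffice for strongly chordal graphs, hence for interval graphs, and Mahjoub [17] treated threshold graphs. Following the study of one-node cutsets in [7], Bouchakour, Contenza, Lee and Mahjoub [6] described $P_D(G)$ for cycles and separated over it by shortest path computations. They also built cacti with facet coefficients $1,\dots,p$. Baïou and Barahona [3] gave an extended formulation for cacti.

A *circular-arc graph* is the intersection graph of a family of arcs of a circle. It is *proper* if the arcs can be chosen so that none contains another, for instance if they have equal length. The closest earlier result is due to Bianchi, Nasini, Tolomei and Torres, who adapted the method of [11].

**Theorem 1.1** ([5]). *If $G$ is a proper circular-arc graph, then $P_D(G)$ is given by (1.1), (1.2) and an explicit family of inequalities, in each of which the coefficients take at most two values, which are consecutive integers.*

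A minimum weight dominating set can be found efficiently in every circular-arc graph [8]. As far as we know, the polytope has not been studied in this generality. We prove the following.

- For every circular-arc graph, $P_D(G)$ is given by (1.1) and one inequality for each vertex of an explicit polytope $T_m$ (Theorem 2.1).
- The simple structure in Theorem 1.1 disappears once arc lengths may range over $[1,1+\varepsilon]$. The face lattice of every rational polytope then occurs as an interval in that of some $P_D(G)$ (Theorem 2.2), and membership is P-complete (Theorem 4.1).
- The largest facet coefficient over circular-arc graphs on $n$ nodes is $n^{\Theta(n)}$ (Theorem 3.1). Up to the constant in the exponent, this is the maximum over all 0-1 polytopes [1,22]. It follows that (1.1)–(1.2) can have Chvátal rank $\Omega(n)$.
- The largest extension complexity over these graphs is $n^{2-o(1)}$, and the lower bound holds with lengths in $[1,1+\varepsilon]$ (Theorem 4.2).

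Section 2 gives the description and the structure of the faces. Section 3 deals with the coefficients, and Section 4 with separation and extended formulations. Section 5 has some final remarks.

We close this section with notation. Graphs have no isolated nodes, so $P_D(G)$ is full dimensional. Facets are written $a^{\mathrm T}x\ge\alpha$ with coprime integer coefficients unless stated otherwise. By Cramer's rule $\|a\|_\infty\le n^n$, where $n=|V|$. The *slack* of the facet at a dominating set $D$ is the integer $a^{\mathrm T}x^D-\alpha$. For fixed $\varepsilon>0$, $\mathcal C_\varepsilon$ is the class of graphs with a circular-arc model whose arc lengths lie in $[1,1+\varepsilon]$. We write $b(S)=\sum_{u\in S}b(u)$. Logarithms have base 2.

## 2. Facets and structural properties

### 2.1. Facets

An *interval* of $\mathbb Z_m$ is a nonempty set of cyclically consecutive elements. Let $\mathcal I_m$ be the set of intervals other than $\mathbb Z_m$, and put $\bar I=\mathbb Z_m\setminus I$. The following reduction is standard.

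**Lemma 2.1.** *If $G$ is a circular-arc graph, there are $m\le n$ and intervals $I_v$ of $\mathbb Z_m$, $v\in V$, such that $D$ is dominating if and only if $\bigcup_{v\in D}I_v=\mathbb Z_m$.*

**Proof.** Take a model with distinct closed arcs, none of them the whole circle. Number the inclusionwise minimal arcs by $\mathbb Z_m$ in clockwise order, and let $I_v$ be the set of those meeting the arc of $v$. Every arc contains a minimal one. So $I_v\neq\emptyset$, and a set that dominates the minimal arcs dominates $G$.

Unroll the circle onto a line. No copy of a minimal arc contains another, so their left ends and right ends come in the same order. Hence those meeting a fixed copy of the arc of $v$ are consecutive. $\square$

Let $T_m$ be the polytope of all $t\in\mathbb R_+^{\mathcal I_m}$ such that
$$t(I)+t(\bar I)=1\quad\text{for all }I\in\mathcal I_m,\tag{2.1}$$
$$t(I)+t(J)\le 1\le t(I)+t(J)+t(K)\tag{2.2}$$
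for all partitions $(I,J,K)$ of $\mathbb Z_m$ into three intervals. We set $t(\mathbb Z_m)=1$. Let $G_m$ be the intersection graph of $\mathcal I_m$. It is a circular-arc graph, for which Lemma 2.1 holds with $I_v=v$. The next theorem is modeled on the subadditive descriptions of Gomory [14] and Aráoz [2].

**Theorem 2.1.** *For every circular-arc graph $G$, the polytope $P_D(G)$ is given by (1.1) and*
$$\sum_{v\in V}t(I_v)\,x(v)\ge 1\quad\text{for all vertices $t$ of }T_m.\tag{2.3}$$
*If $G=G_m$ and $m\ge3$, the inequalities (2.3) define pairwise distinct facets.*

**Proof.** Let $B_m$ be the set of $c\in\mathbb R_+^{\mathcal I_m}$ that give weight at least 1 to every cover of $\mathbb Z_m$ by members of $\mathcal I_m$.

**Claim.** $T_m$ is a face of $B_m$ and consists of its coordinatewise minimal points.

**Proof of the claim.** Let $t\in T_m$. By (2.1) and (2.2), $t(I)\le t(I\cup J)\le t(I)+t(J)$ for disjoint adjacent intervals $I,J$. An inclusionwise minimal cover can be shrunk to a partition into intervals, so $t\in B_m$. Also, every point of $B_m$ satisfying (2.1) is minimal, since $\{I,\bar I\}$ is a cover.

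Conversely, let $c$ be minimal. Then $c(J)$ is at most the weight of any family covering $J$, for otherwise $c(J)$ could be lowered to that weight. Of two complementary intervals, one, say $I$, has positive weight. By minimality it lies in a cover of weight 1. The other members cover $\bar I$, so $c(\bar I)\le 1-c(I)$, and (2.1) follows. The left inequality of (2.2) holds because $I\subseteq\bar J$, and the right one because $\{I,J,K\}$ is a cover. This proves the claim.

The claim shows that (2.3) is valid. Supersets of dominating sets are dominating, so $P_D(G)$ is given by (1.1) and the valid inequalities $w^{\mathrm T}x\ge1$ with $w\ge0$. For such a $w$ put
$$c(I)=\min\Big\{w(D):I\subseteq\bigcup_{v\in D}I_v\Big\}.$$
Then $c\in B_m$, so $t\le c$ for some $t\in T_m$. Hence $t(I_v)\le w(v)$ for all $v$, including those with $I_v=\mathbb Z_m$. As $t$ is a convex combination of vertices, $w^{\mathrm T}x\ge1$ follows from (1.1) and (2.3).

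Now let $G=G_m$ with $m\ge 3$, and let $t$ be a vertex of $T_m$, hence of $B_m$. Suppose that $b^{\mathrm T}x=\beta$ holds for all covers of $t$-weight 1. If $t(I)=0$, take a pair $\{J,\bar J\}$ not containing $I$ and compare it with $\{J,\bar J,I\}$ to get $b(I)=0$. Thus $b-\beta t$ is orthogonal to all constraints of $B_m$ that are tight at $t$, and so $b=\beta t$. Therefore $t$ defines a facet. Distinct vertices give distinct facets, as all right hand sides equal 1. $\square$

### 2.2. Structural properties

A *circular digraph* $H=(U,E)$ has distinct points of a circle as its nodes. An edge $(a,b)$, $a\ne b$, is viewed as the clockwise arc $[a,b]$. A *round* is a directed cycle going exactly once around the circle. Let $R(H)\subseteq\mathbb R^E$ be the convex hull of the incidence vectors of the rounds.

We call $H$ *layered* if $U$ splits into $k\ge3$ consecutive groups $U_i$, $i\in\mathbb Z_k$, and every edge goes from some $U_i$ to $U_{i+1}$. The rounds are then the directed cycles of length $k$.

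**Lemma 2.2.** *If $H$ has a round, there is a circular-arc graph $G$ on $|U|+|E|$ nodes such that $R(H)$, extended by zero coordinates, is a face of $P_D(G)$. If $H$ is layered, one may take $G\in\mathcal C_\varepsilon$.*

**Proof.** The points of $U$ cut the circle into $|U|$ segments. Take a tiny arc, called a *probe*, at the middle of each segment, and take the arc $[a,b]$ for each edge $(a,b)$. Then

(a) the arc of $(a,b)$ meets exactly the probes of the segments in $[a,b]$, and it contains one of them.

If $H$ is layered, proceed differently. Place the groups in windows of length $\varepsilon/2$ separated by gaps of length 2. Use probes of length 1, still centered at the midpoints, and represent $(a,b)$ by $[a+\frac12,b-\frac12]$. All lengths lie in $[1,1+\varepsilon]$. Property (a) still holds, the contained probe being the one between the two groups.

Consider the face on which $x(p)=0$ and $x(N(p))=1$ for every probe $p$. By (a), its vertices are the edge sets that cover each segment exactly once. These are the rounds. $\square$

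Adding isolated nodes to $H$ does not change $R(H)$, so $G$ may be given any larger number of nodes.

Call $h\in\mathbb R^E$ *admissible* if $h(C)\ge0$ for all rounds $C$. We identify weightings that agree on all rounds. Each round has exactly one edge over a fixed segment, so admissible weightings are the same as nonnegative affine functions on $R(H)$. In particular, slacks of facets are admissible. Farkas' lemma gives the following.

**Remark 2.1.** An admissible weighting that vanishes on a nonempty set $\mathcal T$ of rounds is a nonnegative combination of slacks of facets of $P_D(G)$ that vanish on $\mathcal T$.

A linear system is *simple* if each equation reads $y_i=y_j$ or $y_i+y_j=y_l$ with distinct indices. The *size* of an integer matrix is its number of rows and columns plus the number of binary digits in its nonzero entries.

**Lemma 2.3.** *Let $A$ be an integer matrix of size $\sigma$. There is a simple system with $O(\sigma)$ variables and equations whose nonnegative solutions project bijectively onto $\{y\ge0:Ay=0\}$.*

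**Proof.** In each equation move the negative terms to the right, and add $y_1$ to both sides so that neither is empty. Evaluate both sides by repeated doubling and adding, with a new variable for each intermediate value, and equate the results. Copy each operand to a new variable before it is used. All new variables are nonnegative combinations of the old ones. $\square$

**Lemma 2.4.** *For every simple system $\Sigma$ there is a 3-layered digraph $H(\Sigma)$ of size $O(|\Sigma|)$, with a triangle $C_j$ for each variable and a set $\mathcal T$ of triangles, such that $h\mapsto(h(C_j))_j$ is a linear bijection from the admissible weightings vanishing on $\mathcal T$ onto the nonnegative solutions of $\Sigma$.*

**Proof.** The *tube* between disjoint triangles $C=(a,b,c)$ and $C'=(a',b',c')$ consists of the edges $ab',b'c,ca',a'b,bc',c'a$. With $C$ and $C'$ it forms an octahedron, whose other six triangles we call *tube triangles*.

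The triangles of an octahedron fall into two classes of four, and every edge lies in one triangle of each class. Hence the two classes have equal total weight. This is the only linear relation among the eight weights, since in any relation two triangles sharing an edge have opposite coefficients. As $C$ and $C'$ lie in different classes,

(b) weights on $C\cup C'$ extend to the tube with all tube triangles of weight 0 if and only if $h(C)=h(C')$.

For sufficiency, choose the weights successively along the hexagon so that five tube triangles vanish. The relation takes care of the sixth.

Now take a triangle $C_j$ for each variable and an octahedron for each equation, all disjoint. In the octahedron of an equation, label one triangle by each of its variables, using one class for the left side and the other class for the right side. Join each triangle labeled $j$ to $C_j$ by a tube, and label $C_j$ by $j$ too. Let $\mathcal T$ consist of the unlabeled triangles, including all tube triangles.

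There are no further triangles. Indeed, tube edges only join a variable piece to an equation piece, so a triangle meets at most two pieces, and two pieces are joined by at most one tube.

If $h$ vanishes on $\mathcal T$, then by (b) all triangles labeled $j$ have the same weight $y_j$. The relations of the octahedra say that $y$ solves $\Sigma$. Conversely, given a solution $y$, choose the weights on each piece separately and extend them by (b). The weighting is admissible exactly when $y\ge0$. $\square$

For three layers, $R(H)$ consists of line sums of three-way tables. So Lemma 2.4 is a polar counterpart of the universality theorem of De Loera and Onn [9].

**Theorem 2.2.** *Let $Q$ be a rational polytope, given by its vertices. There is a graph $G\in\mathcal C_\varepsilon$, of size polynomial in the encoding length of $Q$, such that the face lattice of $Q$ is isomorphic to an interval of the face lattice of $P_D(G)$.*

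**Proof.** Let the rows of an integer matrix $A$ span the affine dependencies among the vertices of $Q$. Then $K=\{y\ge0:Ay=0\}$ is the cone of nonnegative affine functions on $Q$, so its face lattice is the reverse of that of $Q$.

Apply Lemmas 2.3, 2.4 and 2.2, and let $F$ be the smallest face of $R(H)$ containing $\mathcal T$. The cone of nonnegative affine functions on $R(H)$ that vanish on $F$ is linearly isomorphic to $K$. By polarity, its face lattice is the reverse of the interval $[F,R(H)]$. $\square$

## 3. The coefficients of the facets

Let $\mu(n)$ be the largest absolute value of a facet coefficient of $P_D(G)$ over all circular-arc graphs on $n$ nodes.

**Theorem 3.1.** *There is a constant $c>0$ such that $n^{cn}\le\mu(n)\le n^n$ for all sufficiently large $n$.*

A simple system of size $n$ has subdeterminants $2^{O(n)}$, so Lemma 2.4 is not enough. We first show that an equation summing a long shortest path costs only a constant number of nodes. Such equations give a lattice of determinant $n^{\Omega(n)}$. We then cut this lattice down to rank one, with $O(n)$ additions, while keeping a determinant of the same form.

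**Lemma 3.1.** *Let $X$ be an acyclic digraph without parallel edges, and let $\Sigma$ be a simple system whose variables include one, $y(e)$, for each edge of $X$. There is a circular digraph of size $O(|X|+|\Sigma|)$, with a round $C_j$ of length 3 for each variable and a set $\mathcal T$ of rounds, that has the following property. The vectors $(h(C_j))_j$, for $h$ admissible and zero on $\mathcal T$, are exactly the nonnegative solutions of $\Sigma$ with*
$$y(\pi)-y(e)\ge0\quad\text{for every edge $e$ and every path $\pi$ of $X$ with the same ends.}\tag{3.1}$$
*For these $h$, each left hand side of (3.1) is the weight of a fixed round.*

**Proof.** For each edge $e$, add to $\Sigma$ a new variable and an equation making it equal to $y(e)$. Let $C_e=(a_e,b_e,c_e)$ be its triangle in $H(\Sigma)$, whose layers are $U_0,U_1,U_2$. No equation contains two of the new variables. Hence

(c) each node of $H(\Sigma)$ belongs to, or has a neighbor in, at most one triangle $C_e$.

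Insert the nodes of $X$ in topological order between $U_1$ and $U_2$. Add a node $a$ to $U_0$, with edges $(a,u)$ and $(u,a)$ for all nodes $u$ of $X$. For each $e=(u,v)$, join the triangle $(a,u,v)$ to $C_e$ by a tube. Add the new tube triangles and the 2-cycles through $a$ to $\mathcal T$.

Let $h$ vanish on $\mathcal T$. Then $y$ solves $\Sigma$, and by (b) the triangle $(a,u,v)$ has weight $y(e)$. Since the 2-cycles vanish, the round formed by $a$ and any path $\pi$ of $X$ has weight $y(\pi)$. If $\pi$ goes from $u$ to $v$, it follows that $h(\pi)-h(e)=y(\pi)-y(e)$. The tube triangle $(a_e,u,v)$ vanishes, so this is the weight of the round formed by $a_e$ and $\pi$. Thus admissibility implies $y\ge0$ and (3.1).

Conversely, let $y$ be as stated. Weight $H(\Sigma)$ as in Lemma 2.4, give each edge $e$ of $X$ weight $y(e)$, give the edges between $a$ and $X$ weight 0, and extend by (b). A round avoiding $X$ is a triangle of $H(\Sigma)$ or a tube triangle. Any other round contains one node $z\in U_0$ and meets $X$ in a path $\pi$, possibly a single node.

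If $z=a$, the round has weight $y(\pi)\ge0$, because the detours $(a,b_e,v)$ and $(u,c_e,a)$ have weight 0.

If $z\ne a$, then by (c) the round enters and leaves $X$ through the tube of a single edge $e=(u,v)$. It enters by $(a_e,u)$ or $(b_e,v)$, and leaves by $(v,a_e)$ or $(u,c_e)$. There is no path from $v$ to $u$. So the round is a tube triangle, or consists of $a_e$ and a path from $u$ to $v$. Its weight is nonnegative by (3.1). $\square$

The next digraph is an alternation product of the kind introduced by Hesse [15].

**Lemma 3.2.** *For every integer $L\ge2$ there is an acyclic digraph $X_0$, with $2L^6$ edges, each joining consecutive levels among $0,\dots,2L$, with integer lengths $y^0(e)\in[1,L^2]$, and with a set $\Pi$ of $L^6$ paths from level $0$ to level $2L$, such that*

(i) *each path of $\Pi$ is the unique shortest path between its ends;*

(ii) *the path-edge incidence matrix $M$ satisfies $\det(I+M^{\mathrm T}M)\ge L^{L^6/6}$.*

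**Proof.** Each level is a copy of $(\mathbb Z_{L^2})^2$. For $s=1,\dots,L$, there are edges of length $s^2$ that add $(s,0)$ when leaving an even level and $(0,s)$ when leaving an odd level. A path of $\Pi$ starts anywhere in level 0 and alternates two fixed steps $(s,0)$ and $(0,s')$.

If a path with the same ends has horizontal steps $s_1,\dots,s_L$, then $\sum s_i\equiv Ls\pmod{L^2}$. Both sides lie in $[L,L^2]$, so they are equal. The same holds vertically, and strict convexity of the square gives (i).

By (i), two paths of $\Pi$ with two common edges agree between these edges. They then share two consecutive edges, and so coincide. Every edge lies on $L$ paths. Hence $Z=MM^{\mathrm T}$ has order $P=L^6$, diagonal entries $2L$, and $2L(L-1)$ further nonzero entries per row, all equal to 1. Thus $\operatorname{tr}Z=2LP$ and $\operatorname{tr}Z^2\le6L^2P$.

The eigenvalues of $Z$ that are at least $L$ sum to at least $LP$. By the Cauchy–Schwarz inequality there are at least $P/6$ of them. Since $\det(I+M^{\mathrm T}M)=\det(I+Z)$, (ii) follows. $\square$

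We also need Spielman's codes [20], in a form valid for all primes at once. Let $|x|_p$ be the number of coordinates of $x$ not divisible by $p$.

**Lemma 3.3.** *There is a constant $\delta>0$ with the following property. For every $n$ there is a linear map $\Phi:\mathbb Z^n\to\mathbb Z^N$, $N\le8n$, computable with $O(n)$ additions, such that $\Phi x$ begins with $x$, and $|\Phi x|_p\ge\delta N$ whenever $p$ is prime and $|x|_p>0$.*

**Proof.** By padding, assume that $n$ is a power of 2. Put $\gamma=2^{-20}$. For $n\ge2$, let each of $n$ columns make 8 independent random picks among $n/2$ rows, and let the matrix $B_n$ count the picks. The probability that some set of $s\le\gamma n$ columns makes at least $2s$ repeated picks is at most
$$\sum_{1\le s\le\gamma n}(en/s)^s\,2^{8s}(16s/n)^{2s}<1.$$
So $B_n$ can be chosen such that any $s\le\gamma n$ columns pick at least $s$ rows exactly once. Then $|B_nx|_p\ge|x|_p$ whenever $|x|_p\le\gamma n$.

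Put $\Phi_1x=(x,0,0,0)$ and $\Phi_nx=(x,z,B_{2n}z)\in\mathbb Z^{4n}$, where $z=\Phi_{n/2}B_nx$. This takes $O(n)$ additions. We show by induction that $|x|_p>0$ implies $|\Phi_nx|_p\ge\gamma n$. This is clear if $|x|_p>\gamma n$. Otherwise $|B_nx|_p>0$, so $|z|_p\ge\gamma n/2$. Then either $|z|_p>\gamma n$ or $|B_{2n}z|_p\ge|z|_p$, and both cases give the bound. Take $\delta=\gamma/4$. $\square$

The main step is the following. The determinant of a lattice is taken in its linear span.

**Lemma 3.4.** *Let $W\ne\{0\}$ be a rational subspace of $\mathbb R^n$ and $\Delta_0=\det(W\cap\mathbb Z^n)$. There are linear forms, computable together with $O(n)$ additions and subtractions, whose common kernel meets $W\cap\mathbb Z^n$ in $\mathbb Zw^*$, where $\|w^*\|\ge\Delta_0^{1/2}\,2^{-O(n)}$.*

**Proof.** We work with $\Phi(W\cap\mathbb Z^n)$, whose determinant is at least $\Delta_0$ because $\Phi x$ begins with $x$. Let $\Lambda$ be its intersection with a subspace, and suppose that $\Lambda$ has rank $r\ge2$ and determinant $\Delta$. Note that $\Delta\ge1$. By Lemma 3.3,
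$$|x|_p\ge\delta N\quad\text{for all primitive $x\in\Lambda$ and all primes }p.\tag{3.2}$$

Integer linear forms, restricted to $\Lambda$, are vectors of the dual lattice $\Lambda^*$, which has determinant $1/\Delta$. The coordinate forms give vectors $u_1,\dots,u_N$ of norm at most 1, the projections of the unit vectors on the span of $\Lambda$. For $0\ne u\in\Lambda^*$, let the *content* $g(u)$ be the largest integer with $u/g(u)\in\Lambda^*$. Then
$$\det(\Lambda\cap u^\perp)=\Delta\,\|u\|/g(u).\tag{3.3}$$
We therefore look for a cheap form of small content.

**Claim 1.** Some $u_i$ has $\|u_i\|^2\ge r/(2N)$ and $g(u_i)\le\Delta^{2/r}$.

**Proof of Claim 1.** The squared norms of the $u_i$ sum to $r$, and those of the $u_i$ in a $d$-dimensional subspace sum to at most $d$. So the $u_i$ with $\|u_i\|^2\ge r/(2N)$ span at least $r/2$ dimensions. Choose $r$ independent $u_i$, at least $r/2$ of them of this kind. Hadamard's inequality for the vectors $u_i/g(u_i)$ shows that the product of their contents is at most $\Delta$. The claim follows.

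**Claim 2.** Let $C\ge2$ be an integer, and let $0\ne u\in\Lambda^*$ with $\|u\|\le2C^2$. There are $v\in\{\pm u_1,\dots,\pm u_N\}$ and $c\in\{1,\dots,C\}$ such that $\|u+cv\|\ge\|u\|$ and
$$\log g(u+cv)\le(1-\delta)\log g(u)+\frac{2\log\Delta}{rC}+O(\log C).$$

**Proof of Claim 2.** Put $g=g(u)$. Call a nonzero $u_i$ *good* if $\gcd(g,g(u_i))\le g^{1-\delta}$.

The good vectors span $r$ dimensions. Otherwise some primitive $x\in\Lambda$ is orthogonal to all of them. Give weight $\log p^a$ to each prime power $p^a$ in the factorization of $g$. By (3.2) and averaging, there is a coordinate $x_i\ne0$ such that the primes not dividing $x_i$ carry weight at least $\delta\log g$. Since $g(u_i)$ divides $x_i=\langle u_i,x\rangle$, the vector $u_i$ is good, a contradiction.

Choose good vectors $v_1,\dots,v_{r-1}$ that together with $u$ are independent. Let $\rho_j$ be the content of the image of $v_j$ in the free group $\Lambda^*/\mathbb Z(u/g)$. The sublattice generated by $u,v_1,\dots,v_{r-1}$ has index at least $\prod\rho_j$. By Hadamard's inequality this index is at most $\Delta\|u\|$. So for some $j$,
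$$\rho:=\rho_j\le(2C^2\Delta)^{2/r}.$$
Take $v=\pm v_j$ with $\langle u,v\rangle\ge0$. This ensures the condition on the norm.

In a suitable basis of $\Lambda^*$ we have $u=(g,0,0,\dots)$ and $v=(b,\rho,0,\dots)$. As $v_j$ is good, $d=\gcd(g,b,\rho)\le g^{1-\delta}$. Write $(g,b,\rho)=d\,(g',b',\rho')$. Then
$$g(u+cv)=\gcd(g+cb,\,c\rho)\le Cd\,m_c,\qquad\text{where } m_c=\gcd(g'+cb',\rho').$$

If a prime power $q=p^a$ divides some $m_c$, then $q\mid\rho'$ and $p\nmid b'$. So the $c$ with $q\mid m_c$ lie in one residue class modulo $q$. In $\{1,\dots,C\}$ there is at most one of them if $q>C$, and there are at most $2C/q$ otherwise. By Mertens' estimate,
$$\sum_{c=1}^C\log m_c\le\log\rho+2C\sum_{p^a\le C}\frac{\log p}{p^a}=\log\rho+O(C\log C).$$
Choosing the $c$ with smallest $m_c$ proves the claim.

Start from the form in Claim 1 and apply Claim 2 a total of $C$ times. The norm stays at most $1+C^2$, and at most $C^2$ additions and subtractions are used. Since $(1-\delta)^C\le1/(\delta C)$, the final form $u$ satisfies $\log g(u)=O\big(\log\Delta/(rC)+\log C\big)$. By (3.3), for an absolute constant $\kappa\ge1$,
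$$\log\det(\Lambda\cap u^\perp)\ge\Big(1-\frac{\kappa}{rC}\Big)\log\Delta-\kappa\log\frac{CN}{r}.$$

Lower the rank in this way until it is 1, using $C=C_r=\lceil6\kappa(N/r)^{1/3}\rceil$ at rank $r$. We have
$$\sum_{r\le N}C_r^2=O(N),\qquad\sum_{r\le N}\frac{\kappa}{rC_r}\le\frac12,\qquad\sum_{r\le N}\log\frac{C_rN}{r}=O(N).$$
So the total cost is $O(n)$, and the final lattice $\mathbb Z\,\Phi w^*$ has determinant at least $\Delta_0^{1/2}2^{-O(n)}$. Finally, $\|\Phi w^*\|\le2^{O(n)}\|w^*\|$, because $\Phi$ uses $O(n)$ additions. $\square$

**Proof of Theorem 3.1.** Only the lower bound needs proof. Take $X_0$ from Lemma 3.2. For each $\pi\in\Pi$ add an edge $e_\pi$ joining its ends, with $y^0(e_\pi)=y^0(\pi)$. The resulting digraph $X$ has $3L^6$ edges, no two of them parallel.

Let $W$ be the space of vectors $w$ on these edges with $w(e_\pi)=w(\pi)$ for all $\pi\in\Pi$. Its integer points form a lattice of determinant $\det(I+M^{\mathrm T}M)^{1/2}\ge L^{L^6/12}$. Lemma 3.4 gives linear forms and a vector $w^*$ with $\|w^*\|_\infty\ge L^{L^6/24}\,2^{-O(L^6)}$.

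We write a system in nonnegative variables, with three kinds of equations.

- The first kind computes the forms at a vector $w$ and sets them to zero. Each coordinate of $w$ and each intermediate value is written as a difference of two variables.
- The second kind computes the multiples $\tau,2\tau,\dots,2L^3\tau$ of a variable $\tau$.
- The third kind states that $y(e)=y^0(e)\tau+w(e)$ for each edge $e$ of $X$, using these multiples.

The system has size $O(L^6)$. Apply Lemmas 2.3, 3.1 and 2.2 to obtain a circular-arc graph $G$ with $O(L^6)$ nodes. Let $\mathcal T'$ consist of $\mathcal T$ and the rounds of weight $y(\pi)-y(e_\pi)$, $\pi\in\Pi$.

Every admissible $h$ vanishing on $\mathcal T'$ determines a vector $w(h)$, linear in $h$. It lies in $W$, because $y$ and $y^0$ do, and it lies in the kernel of the forms. So it is a real multiple of $w^*$.

The value $w^*$ itself occurs. Indeed, for large $\tau$ the vector $y=\tau y^0+w^*$ is positive and lies in $W$, and it satisfies (3.1) by Lemma 3.2(i).

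By Remark 2.1, some facet $a^{\mathrm T}x\ge\alpha$ has a slack $s$ that vanishes on $\mathcal T'$ and has $w(s)\neq0$. Each coordinate of $w(s)$ is a difference of slacks at two sets of three nodes. So it is an integer of absolute value at most $6\|a\|_\infty$. Thus $w(s)$ is a nonzero integer multiple of $w^*$, and $\|a\|_\infty\ge\|w^*\|_\infty/6$. Given $n$, take $L=\Theta(n^{1/6})$ and pad $G$ to $n$ nodes. $\square$

**Corollary 3.2.** *For all large $n$ there is a circular-arc graph on $n$ nodes for which (1.1)–(1.2) has Chvátal rank at least $cn$.*

**Proof.** By Carathéodory's theorem, the Chvátal closure of an integer system is given by that system and the cuts using at most $n$ multipliers, all in $[0,1)$. So the $r$-th closure has an integer description whose left hand side coefficients are at most $n^r$ in absolute value. Apply Theorem 3.1. $\square$

## 4. Separation and extended formulations

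For cycles, separation reduces to shortest paths [6]. For circular-arc graphs it is as hard as linear programming.

**Theorem 4.1.** *Given a circular-arc model of $G$, one can separate over $P_D(G)$ by solving one linear program with $O(n^2)$ variables and $O(n^3)$ constraints. Deciding whether a rational vector lies in $P_D(G)$ is P-complete under logarithmic space reductions, even for $G\in\mathcal C_\varepsilon$.*

**Proof.** For the first statement, check (1.1) and minimize the left hand side of (2.3) over $T_m$.

It is P-hard to decide whether $Ay=b$, $y\ge0$ is feasible [10]. Apply Lemmas 2.3, 2.4 and 2.2 to the cone $\{(y_0,y)\ge0:Ay=by_0\}$. The system is feasible exactly when some admissible weighting vanishes on $\mathcal T$ and is positive on $C_0$. By Remark 2.1, this holds exactly when the slack of some facet has these two properties.

Let $\bar x$ be the average of the incidence vectors of the members of $\mathcal T$, and put
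$$z=\bar x+\eta\,(\bar x-x^{C_0}),\qquad\eta=\frac{2^{-n^2}}{6|\mathcal T|}.$$
For a facet, write $s(x)=a^{\mathrm T}x-\alpha$. If $s$ does not vanish on $\mathcal T$, then $s(z)\ge1/|\mathcal T|-6\eta n^n\ge0$. If it does, then $s(z)=-\eta\,s(x^{C_0})$. Hence $z\notin P_D(G)$ if and only if the system is feasible. The graph, its model and $z$ can be written in logarithmic space. $\square$

The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in a linear system whose solution set projects onto $P$. It does not increase on passing to a face.

Our lower bound rests on a large-alphabet version of the unique disjointness bound used in [13]. The setting is that of lopsided set disjointness [18], and the conditioning is in the spirit of [19].

Let $S=(S_1,\dots,S_k)$ range over tuples of subsets of $[N]=\{1,\dots,N\}$, and let $z$ range over $[N]^k$. A *hit* of $(S,z)$ is an index $i$ with $z_i\in S_i$. Let $\Omega$ be the set of pairs with no hit.

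**Lemma 4.1.** *If no pair in $\mathcal A\times\mathcal B$ has exactly one hit, then*
$$|(\mathcal A\times\mathcal B)\cap\Omega|\le\Big(\frac{2\log(2N)}{N}\Big)^k|\Omega|.$$

**Proof.** Suppose that the intersection is nonempty and has size $2^{-\lambda k}|\Omega|$. Choose $(S,z)$ uniformly in it. As $|\Omega|=(N2^{N-1})^k$, its entropy is $\mathsf H(S,z)=k(\log N+N-1-\lambda)$. Therefore
$$\mathsf H(S\mid z)\ge k(N-1-\lambda),\qquad\mathsf H(z\mid S)\ge k(\log N-1-\lambda).$$

Let $Y_i=(z_1,\dots,z_{i-1},S_{i+1},\dots,S_k)$, and let $Z_i$ be the set of values that $z_i$ can take given $Y_i$. Then $S_i\cap Z_i=\emptyset$. Indeed, if $(S,z)$ and $(S',z')$ have the same $Y_i$, then $(S,z')\in\mathcal A\times\mathcal B$ has no hit outside $i$, hence none at $i$.

Let $\beta$ be the average over $i$ of the expected size of $Z_i$. The chain rule and the concavity of the logarithm give
$$\mathsf H(S\mid z)\le\sum_i\mathsf H(S_i\mid Y_i)\le k(N-\beta),\qquad\mathsf H(z\mid S)\le\sum_i\mathsf H(z_i\mid Y_i)\le k\log\beta.$$
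So $\beta\le1+\lambda$ and $2^\lambda(1+\lambda)\ge N/2$. Whether or not $\lambda\le\log N$, we get $2^\lambda\ge N/(2\log(2N))$. $\square$

**Theorem 4.2.** *Every circular-arc graph on $n$ nodes satisfies $\operatorname{xc}(P_D(G))=O(n^2)$. For all large $n$, some $G\in\mathcal C_\varepsilon$ on $n$ nodes satisfies*
$$\operatorname{xc}(P_D(G))\ge n^2\,2^{-O(\sqrt{\log n\log\log n})}.$$

**Proof.** For $v\in V$, let $P_v$ be the face on which $x(v)=1$, and $x(u)=0$ whenever $I_u\supsetneq I_v$. Every dominating set lies in some $P_v$. On $P_v$ it remains to cover $\bar I_v$, and each allowed $I_u$ meets this linearly ordered set in consecutive elements. So $P_v$ is given by a totally unimodular system of $O(n)$ inequalities. Balas' formulation of the convex hull of a union [4] gives the upper bound.

For the lower bound we use the sliding-window digraph that Lincoln, Vassilevska Williams and Williams [16] used to reduce cliques to cycles. Let $k=2t+1$ with $t\ge1$. For $i\in\mathbb Z_k$, let $U_i$ be a copy of $[N]^t$. For each word $(z_i,\dots,z_{i+t})$, join $(z_i,\dots,z_{i+t-1})\in U_i$ to $(z_{i+1},\dots,z_{i+t})\in U_{i+1}$. The rounds of this layered digraph $H$ correspond to the words $z\in[N]^k$.

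Any two positions of $\mathbb Z_k$ lie in a common window $\{i,\dots,i+t\}$. So every function of at most two letters of $z$ is linear in the incidence vector of the round. In particular,
$$f_S(z)=\big(|\{i:z_i\in S_i\}|-1\big)^2$$
defines a nonnegative affine function on $R(H)$.

By Yannakakis' theorem [21], the matrix $(f_S(z))$ is a sum of $\operatorname{xc}(R(H))$ nonnegative matrices of rank at most one. Their supports are product sets that cover $\Omega$ and contain no pair with exactly one hit. By Lemma 4.1,
$$\operatorname{xc}(R(H))\ge N^k/(2\log(2N))^k.$$

The graph of Lemma 2.2 has at most $2kN^{t+1}$ nodes. Given $n$, put $N=\lceil2^{\sqrt{\log n\log\log n}}\rceil$, take the largest $t$ with $2kN^{t+1}\le n$, and pad. Then $n<2(k+2)N^{t+2}$, so $N^k\ge n^2/(4(k+2)^2N^3)$. Since $k=O(\sqrt{\log n/\log\log n})$, the bound follows. $\square$

## 5. Final remarks

The graphs of Theorem 3.1 use arcs of very different lengths. For nearly equal lengths, apply Lemmas 2.3, 2.4 and 2.2 to the equations $y_{j+1}=2y_j$, $j=1,\dots,r$. By Remark 2.1, some facet has positive integer slacks in ratio $2^r$ at two triangles, and slack 0 at a third. The graph has $O(r)$ nodes, so we obtain the following.

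**Remark 5.1.** For every $\varepsilon>0$, there are graphs in $\mathcal C_\varepsilon$ on $n$ nodes with a facet coefficient $2^{\Omega(n)}$.

The polytope $R(H)$ is also a face of a stable set polytope. Shorten each arc $[a,b]$ slightly, take the intersection graph, and make tight the clique inequality at the midpoint of each segment. Hence Theorem 2.2 and the lower bounds of Theorems 3.1 and 4.2 hold for stable set polytopes of circular-arc graphs too. This contrasts with the description of the proper case in [11].

We do not know whether coefficients $n^{\Omega(n)}$ occur within $\mathcal C_\varepsilon$. We expect that the loss in Theorem 4.2 comes only from the method.

**Conjecture 5.2.** *The largest extension complexity of $P_D(G)$ over circular-arc graphs on $n$ nodes is $\Theta(n^2)$.*

## References

[1] N. Alon, V.H. Vu, Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs, Journal of Combinatorial Theory Series A 79 (1997) 133–160.

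[2] J. Aráoz, Polyhedral neopolarities, Ph.D. Dissertation, University of Waterloo, 1974.

[3] M. Baïou, F. Barahona, The dominating set polytope via facility location, in: ISCO 2014, Lecture Notes in Computer Science 8596, Springer, 2014.

[4] E. Balas, Disjunctive programming: properties of the convex hull of feasible points, Discrete Applied Mathematics 89 (1998) 3–44.

[5] S. Bianchi, G. Nasini, P. Tolomei, L.M. Torres, On dominating set polyhedra of circular interval graphs, Discrete Mathematics 344 (2021); arXiv:1712.07057.

[6] M. Bouchakour, T.M. Contenza, C.W. Lee, A.R. Mahjoub, On the dominating set polytope, European Journal of Combinatorics 29 (2008) 652–661.

[7] M. Bouchakour, A.R. Mahjoub, One-node cutsets and the dominating set polytope, Discrete Mathematics 165–166 (1997) 101–123.

[8] M.-S. Chang, Efficient algorithms for the domination problems on interval and circular-arc graphs, SIAM Journal on Computing 27 (1998) 1671–1694.

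[9] J.A. De Loera, S. Onn, All linear and integer programs are slim 3-way transportation programs, SIAM Journal on Optimization 17 (2006) 806–821.

[10] D. Dobkin, R.J. Lipton, S. Reiss, Linear programming is log-space hard for P, Information Processing Letters 8 (1979) 96–97.

[11] F. Eisenbrand, G. Oriolo, G. Stauffer, P. Ventura, The stable set polytope of quasi-line graphs, Combinatorica 28 (2008) 45–67.

[12] M. Farber, Domination, independent domination, and duality in strongly chordal graphs, Discrete Applied Mathematics 7 (1984) 115–130.

[13] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary, R. de Wolf, Exponential lower bounds for polytopes in combinatorial optimization, Journal of the ACM 62 (2015), Article 17.

[14] R.E. Gomory, Some polyhedra related to combinatorial problems, Linear Algebra and its Applications 2 (1969) 451–558.

[15] W. Hesse, Directed graphs requiring large numbers of shortcuts, in: Proceedings of SODA 2003, 665–669.

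[16] A. Lincoln, V. Vassilevska Williams, R. Williams, Tight hardness for shortest cycles and paths in sparse graphs, in: Proceedings of SODA 2018, 1236–1252.

[17] A.R. Mahjoub, Le polytope des absorbants dans une classe de graphe à seuil, Annals of Discrete Mathematics 17 (1983) 443–452.

[18] M. Pătraşcu, Unifying the landscape of cell-probe lower bounds, SIAM Journal on Computing 40 (2011) 827–847.

[19] A.A. Razborov, On the distributional complexity of disjointness, Theoretical Computer Science 106 (1992) 385–390.

[20] D.A. Spielman, Linear-time encodable and decodable error-correcting codes, IEEE Transactions on Information Theory 42 (1996) 1723–1731.

[21] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, Journal of Computer and System Sciences 43 (1991) 441–466.

[22] G.M. Ziegler, Lectures on 0/1-polytopes, in: Polytopes: Combinatorics and Computation, Birkhäuser, 2000, 1–41.
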